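\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\osm}{\textup{\textsc{OSM}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{Near-Optimal Serial Dictatorships under Matroid Constraints\\
have Near-Linear Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents act in turn and each takes her favorite available action. For one-sided matching, Caragiannis, Mehlhorn and Rathi find a welfare-optimal order with $n^5$ queries, each revealing the item an agent would pick after a given sequence and her value for it. They obtain truthfulness through VCG payments, which rely on exact optimization. How many queries are needed if an $\varepsilon$ fraction of the welfare may be lost, and does truthfulness survive?

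We show that near-linearly many suffice, even if queries reveal \emph{only values} and feasibility is given by an arbitrary \emph{hidden matroid}. For every fixed $\varepsilon\le 1/4$, a deterministic algorithm uses $O(n\log n)$ queries, which is optimal. We also give a mechanism that is \emph{exactly truthful in expectation}, obtains a $1-\varepsilon$ fraction of the optimum in expectation, and uses $O(n\log^3 n)$ expected queries for fixed $\varepsilon$. It charges payments and may void picks, and its guarantee is against agents who consistently imitate other preferences. In contrast, exact optimization needs $\Omega(n^2)$ queries. Finally, if a class of item constraints is closed under minors and disjoint unions and contains a non-matroid, then beating $3/4$ of the best order takes exponentially many value-only queries.
\end{abstract}

\section{Introduction}

Serial dictatorship asks very little of a designer. She announces an order of the agents, called an \emph{action sequence}, and the agents do the rest by choosing greedily. The order matters, however. Suppose agent $1$ values items $a$ and $b$ at $1$ and breaks the tie in favor of $a$, while agent $2$ values $a$ at $1$ and $b$ at $0$. The sequence $(1,2)$ has \emph{social welfare} $1$ and the sequence $(2,1)$ has welfare $2$, although both agents report the same value for acting first.

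Caragiannis and Rathi~\cite{CR} proposed to search for a good order by asking agents what value they would get after a given sequence. They showed that some order attains the unconstrained optimum, both for bipartite matchings and for arborescences. They gave $2$-approximations for both problems, showed that these are not truthful, and asked for better approximations and for lower bounds. Caragiannis, Mehlhorn and Rathi~\cite{CMR} solved the matching case exactly with $n^5$ queries that also reveal the chosen item, and noted that VCG payments make their algorithm truthful. They asked for lower bounds and for extensions beyond matchings.

A matching instance has only $n^2$ values. If queries are to save the agents any effort, there must be far fewer of them than that. This leads to the following question.

\begin{mdframed}
Can a nearly optimal action sequence be found, and found truthfully, while asking each agent only polylogarithmically many queries?
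\end{mdframed}

\paragraph{Our Results and Techniques:}
We work with the value-only queries of~\cite{CR}. Feasibility is given by any matroid, which covers both matchings and arborescences. The algorithm never sees the matroid, an action, or an agent's tie-breaking rule.

\begin{itemize}
\item \emph{An algorithm} (Theorem~\ref{thm:main}). A deterministic algorithm obtains $(1-\varepsilon)\OPT$ with $O(\varepsilon^{-1}\log n+\varepsilon^{-2}\log^2(2/\varepsilon))$ queries per agent. After each agent's first query, yes/no answers suffice.

\item \emph{A truthful mechanism} (Theorem~\ref{thm:truthful}). Expected welfare $(1-\varepsilon)\OPT$ is achieved, truthfully in expectation, with $O(\varepsilon^{-5}\log^3(n/\varepsilon))$ expected queries per agent. There is no error term in the incentive guarantee. Besides charging payments, the mechanism may void picks, a power that VCG does not need. A deviation means behaving throughout as an agent with other preferences.

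\item \emph{Limits} (Theorems~\ref{thm:lower} and~\ref{thm:nonmatroid}). For $\varepsilon\le1/4$, matching instances need $\Omega(n\varepsilon^{-1}\log(1+\varepsilon n))$ queries, even in the model of~\cite{CMR}. Hence the algorithm is optimal up to a constant factor when $(\log\log n)^2/\log n\le\varepsilon\le1/4$, and exact optimization needs $\Omega(n^2)$ queries. Among classes of item constraints closed under minors and disjoint unions, only classes of matroids admit an approximation scheme with polynomially many value-only queries.
\end{itemize}

Both positive results auction \emph{positions in the sequence}. The actions then acquire prices that only rise, although the algorithm cannot observe them. Such an auction is fast because it rounds values and stops early, and both steps damage incentives. We repair the first by random rounding whose error has a distribution that no report can influence. We avoid the second by letting a few random agents quit at random times, which makes the auction run \emph{to completion} in polylogarithmically many rounds.

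\paragraph{Further Related Work:}
Amanatidis, Filos-Ratsikas and Voudouris~\cite{AFV} study matching with value queries when all rankings are known. They achieve ratio $2+\varepsilon$ with $O(\log n)$ queries per agent, by a threshold-greedy mechanism that also runs in our model. Our first phase runs several nested copies of that procedure, in the spirit of the sparse certificates of Nagamochi and Ibaraki~\cite{NI}. Theorem~\ref{thm:lower} adapts the block construction of~\cite{AFV} to small $\varepsilon$ and to a budget on the total number of queries.

Ascending auctions for assignment go back to~\cite{CK,DGS}. The closest algorithms are the approximate auctions for matching~\cite{ALT,ZH} and for matroid intersection~\cite{BT,HK,Terao}. Our use of monotone prices and duality follows them. Those algorithms inspect individual edges or elements and decide which one a bidder receives, and we can do neither. Promotion of rejected agents appears in~\cite{Kiraly,Kavitha}.

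Lemmas~\ref{lem:stable} and~\ref{lem:menu} are versions of classical facts about deferred acceptance~\cite{DF,Fleiner,HM}, proved here for completeness. Randomly shifted geometric grids were used for truthfulness by Goldberg and Hartline~\cite{GH}, and lotteries that withhold an allocation by Dobzinski and Dughmi~\cite{DD}. Stopping deferred acceptance early gives almost stable matchings in bounded-degree graphs~\cite{FKPS}, but our incentive argument needs exact stability.

\section{Preliminaries}

There are $n\ge2$ agents with disjoint finite action sets $E_1,\dots,E_n$, a matroid on $E=\bigcup_iE_i$, and values $w:E\to\mathbb{R}_{\ge0}$. Loops can never be picked, so we assume there are none. Agent $i$ has a strict ranking of $E_i$ along which $w$ is non-increasing. Her values and ranking form her \emph{type}.

An action is \emph{available} if it lies outside the span of the actions picked so far. On her turn, an agent picks her best-ranked available action, or nothing (of value $0$) if there is none. For a sequence $S$ of distinct agents other than $i$, a \emph{query} returns the value $v_i(S)$ of the pick of $i$ right after $S$. Initially the algorithm knows only $n$.

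The welfare $\SW(S)$ is the total value of the picks in $S$. Appending agents cannot decrease it, so it suffices to find a good partial sequence. A set of actions is \emph{feasible} if it is independent and has at most one action per agent. We write $\OPT$ for the maximum value of a feasible set. Thus $\SW(S)\le\OPT$ for all $S$, and $H:=\max_iv_i(\emptyset)=\max_e w(e)\le\OPT$.

In the matching problem \osm, the actions are agent--item pairs, and a set is independent if no item occurs twice. For arborescences, $E_i$ consists of the edges leaving node $i$ and the matroid is graphic. We repeatedly use two facts. If $A\subseteq\spn(B)$, then $\spn(A)\subseteq\spn(B)$. If in addition $A$ is independent, then $|A|\le\rank(B)$.

For $\varepsilon\in(0,1)$ we fix
\[
m=\lceil 8/\varepsilon\rceil,\qquad \delta=1/m,\qquad \gamma=1+\delta,\qquad J=\lceil\log_\gamma(nm)\rceil .
\]

\paragraph{Sweeps.}
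Given $\lambda_0>0$, \emph{level} $\ell\ge0$ has price $\lambda_\ell=\lambda_0\gamma^{-\ell}$. A \emph{slot} is a pair $(\ell,i)$ of a level and an agent. Slots are ordered lexicographically, so expensive slots come first. A \emph{plan} attaches a set of \emph{acceptable} actions from $E_i$ to each of finitely many slots $(\ell,i)$.

The \emph{sweep} of a plan starts with no picks and visits these slots in order. At $(\ell,i)$, if $i$ is not yet accepted and some acceptable action is available, she is \emph{accepted} and picks the best-ranked such action. We then write $\ell(i)=\ell$. Let $F_s$ be the span of the picks made before slot $s$, and let $F_\infty$ be the span of all picks.

A slot has \emph{threshold} $t>0$ if its acceptable set is $\{e\in E_i:w(e)\ge t\}$. Such a slot is executed by asking whether $v_i(S)\ge t$, where $S$ lists the agents accepted so far. If so, her action is exactly her ordinary pick after $S$.

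\section{Intuition}

Suppose all values are $0$ or $1$. Put the agents in priority classes and go through them in order, skipping everyone who would get value $0$. Promote the skipped agents by one class and repeat. A skipped agent consumed nothing, so moving her can only enlarge what has been consumed by any given point. Hence a negative answer at a position stays negative forever. The class in which an action becomes unavailable therefore behaves like an ascending price. Each negative answer certifies that all of the agent's good actions are expensive, without naming any of them.

With general values, agent $i$ has a \emph{target} $u_i$ and accepts a position of price $\lambda$ if her value there is at least $u_i+\lambda$. If she accepts nowhere, her target drops. To save queries, we first confine each agent to a range of targets and prices whose length does not depend on $n$.

Truthfulness requires us to continue until nobody is rejected, and one rejection can set off a long chain of others. However, the number of rejections per round never grows. If each rejected agent quits with a small probability, this number decays geometrically.

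\section{Finding a Near-Optimal Action Sequence}\label{sec:alg}

\begin{theorem}\label{thm:main}
For every matroid instance and every $\varepsilon\in(0,1)$, Algorithm~1 outputs an action sequence of welfare at least $(1-\varepsilon)\OPT$. It is deterministic and asks each agent $O(\varepsilon^{-1}\log n+\varepsilon^{-2}\log^2(2/\varepsilon))$ queries.
\end{theorem}

\paragraph{Overview of the algorithm:}
Phase~1 gives each agent a \emph{cap} $\tau_i$. The caps have a small sum, and truncating values at the caps barely lowers the optimum. Phase~2 runs the auction, with each agent restricted to prices between about $\delta^2\tau_i$ and $\tau_i$. Let $K=\lceil\log_\gamma m^2\rceil$.

\begin{mdframed}
\textbf{Algorithm 1.} Query every $v_i(\emptyset)$. If $H=0$, return any sequence. Otherwise set $\lambda_0=H$.

\smallskip\noindent\emph{Phase 1: Computing the caps.} Start with empty sequences $S^1,\dots,S^m$. For $k=0,\dots,J$, and for each agent $i$ without a cap, ask whether $v_i(S^m)\ge\lambda_k$. If so, find the least $c$ with $v_i(S^c)\ge\lambda_k$, append $i$ to $S^c$, and set $\tau_i=\lambda_k$. Her \emph{window} consists of the levels $k,\dots,k+K$.

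Agents who received a cap become \emph{active}. The others get $\tau_i=0$. Let $T=\sum_i\tau_i$.

\smallskip\noindent\emph{Phase 2: Auctioning the positions.} Set $u_i=\tau_i$ for all $i$ and repeat:
\begin{enumerate}
\item Run the sweep in which every active agent $i$ has threshold $u_i+\lambda_\ell$ at each level $\ell$ of her window. If a threshold has failed at a slot before, treat it as failing there without a query.
\item Let $U$ be the sum of the targets of the active agents, and let $R$ be the sum over those who were not accepted. If $R\le\delta U+\delta^2T$, return the accepted agents in order, followed by the rest.
\item For each active agent $i$ who was not accepted, set $u_i\leftarrow u_i/\gamma$. If now $u_i\le\delta^2\tau_i$, she becomes inactive.
\end{enumerate}
\end{mdframed}

We start with two properties of sweeps.

\begin{lemma}\label{lem:mono}
Let $P$ and $P'$ be plans that agree on all slots of every agent accepted under $P$. Then their sweeps satisfy $F_s\subseteq F'_s$ for every $s$, including $s=\infty$.
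\end{lemma}

\begin{proof}
We use induction over the slots. Suppose the inclusions hold up to $s$, and agent $i$ picks $e$ at $s$ under $P$. It suffices to show that $e\in F'_s$ or that she picks $e$ at $s$ under $P'$ as well. At each of her earlier slots $s^-$, all acceptable actions lie in $F_{s^-}\subseteq F'_{s^-}$. So she is not accepted before $s$ under $P'$. All actions acceptable at $s$ and ranked above $e$ lie in $F_s\subseteq F'_s$. Hence she picks $e$ unless $e\in F'_s$.
\end{proof}

The lemma applies to consecutive sweeps of Phase~2. In particular, the queries omitted in Step~1 would indeed have failed.

Given a sweep, define the \emph{price} $p(e)$ of an action as the largest $\lambda_\ell$ such that $e$ is spanned by the picks at levels $0,\dots,\ell$. If there is no such level, let $p(e)=0$.

\begin{lemma}\label{lem:price}
For every sweep and every independent set $O$, we have $\sum_{e\in O}p(e)\le\sum_{i\text{ accepted}}\lambda_{\ell(i)}$.
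\end{lemma}

\begin{proof}
For $x>0$, the independent set $\{e\in O:p(e)\ge x\}$ is spanned by the picks made at prices at least $x$. Its size is therefore at most the number of these picks. Integrate over $x$.
\end{proof}

For $e\in E_i$ let $\widetilde w(e)=\min\{w(e),\tau_i\}$, and let $\widetilde{\OPT}$ be the maximum $\widetilde w$-value of a feasible set.

\begin{lemma}\label{lem:caps}
$T\le m\cdot\OPT$ and $\widetilde{\OPT}\ge(1-3\delta)\OPT$.
\end{lemma}

\begin{proof}
The picks in each $S^c$ are feasible, and each is worth at least its owner's cap. This proves the first claim.

Throughout Phase~1, the span of the picks of $S^c$ is contained in that of $S^{c-1}$ for every $c>1$. Indeed, suppose $i$ joins $S^c$ at level $k$ and picks $e$. Then $w(e)\ge\lambda_k>v_i(S^{c-1})$, so $e$ is already spanned in $S^{c-1}$.

Let $O$ be an optimal feasible set. The sequences are disjoint, so for some $c$ the agents of $S^c$ contribute at most $\delta\OPT$ to $O$. Remove their actions from $O$ to obtain $O'$. Let $Z$ be the union of $O'$ and the picks of $S^c$. It has at most one action per agent. For $0\le k\le J$ put
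\[
O'_k=\{e\in O':w(e)\ge\lambda_k\},\qquad Z_k=\{e\in Z:\widetilde w(e)\ge\lambda_k\}.
\]
We claim that $O'_k\subseteq\spn(Z_k)$. Let $e\in O'_k\cap E_i$. If $\tau_i\ge\lambda_k$, then $e\in Z_k$. Otherwise $i$ answered negatively at level $k$. At that moment $e$ was spanned in $S^m$, and hence in $S^c$. All picks then present in $S^c$ belong to $Z_k$, which proves the claim.

Extend a basis of $Z_0$ successively to bases of $Z_1,\dots,Z_J$. The resulting set $B$ is feasible, and $|B\cap Z_k|=\rank(Z_k)\ge|O'_k|$ for all $k$. So $\widetilde w(B)$ is at least the value of $O'$ after each value is rounded down to the set $\{\lambda_0,\dots,\lambda_J,0\}$. Since $n\lambda_J\le\delta H$,
\[
\widetilde w(B)\ge\frac{w(O')}{\gamma}-n\lambda_J\ge\Big(\frac{1-\delta}{\gamma}-\delta\Big)\OPT\ge(1-3\delta)\OPT.\qedhere
\]
\end{proof}

Next we show that the targets and the unobserved prices nearly cover every truncated value.

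\begin{lemma}\label{lem:dual}
In the last sweep, $\widetilde w(e)\le\gamma\,(u_i+p(e))+\delta^2\tau_i$ for all $i$ and all $e\in E_i$.
\end{lemma}

\begin{proof}
This is clear if $u_i=\tau_i$ or $p(e)\ge\tau_i$. Otherwise, let $\ell$ be the cheapest level in the window of $i$ with $\lambda_\ell>p(e)$. Either $\ell$ is the last level of the window and $\lambda_\ell\le\delta^2\tau_i$, or $\lambda_\ell\le\gamma p(e)$.

Since $\lambda_\ell>p(e)$, we have $e\notin F_{(\ell,i)}$ in the last sweep. By Lemma~\ref{lem:mono}, the same holds in all earlier sweeps. As $u_i<\tau_i$, there was a sweep in which $i$ had target $\gamma u_i$ and failed at every level of her window. Thus $w(e)<\gamma u_i+\lambda_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the last sweep, and let $\Pi=\sum_{i\text{ accepted}}\lambda_{\ell(i)}$. The targets of inactive agents sum to at most $\delta^2T$. Summing Lemma~\ref{lem:dual} over a $\widetilde w$-optimal feasible set and applying Lemma~\ref{lem:price} gives
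\[
\widetilde{\OPT}\le\gamma\,(U+\Pi+2\delta^2T).
\]
Every accepted agent meets her threshold, so the output has welfare at least $U-R+\Pi$. By the stopping rule and Lemma~\ref{lem:caps},
\begin{align*}
U-R+\Pi&\ge(1-\delta)(U+\Pi)-\delta^2T\ \ge\ \frac{1-\delta}{\gamma}\,\widetilde{\OPT}-3\delta^2T\\
&\ge\big((1-2\delta)(1-3\delta)-3\delta\big)\OPT\ \ge\ (1-8\delta)\OPT\ \ge\ (1-\varepsilon)\OPT .
\end{align*}

We now count queries. Before Phase~2, each agent receives at most $J+m+2$ of them. If a sweep is not the last, then $U\ge R>\delta^2T$, and Step~3 decreases $U$ by at least $(1-1/\gamma)R\ge\delta^2U/2$. Initially $U=T$, so there are $O(m^2\log m)$ sweeps. An agent answers positively at most once per sweep. She answers negatively at most once for each of her $K(K+1)$ pairs of a target and a level. The bound follows from $J=O(m\log(nm))$ and $K=O(m\log m)$.
\end{proof}

\section{A Truthful Mechanism}\label{sec:truth}

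A \emph{mechanism} makes queries and outputs an action sequence and payments. It also declares each pick \emph{honored} or \emph{void}. A void pick still blocks later agents, but gives its owner nothing and does not count towards welfare. An agent's utility is her value for her pick, if it is honored, minus her payment.

An agent may \emph{report} any type. This means that her answers and her picks, both within queries and in the final sequence, follow that type. The mechanism is \emph{truthful in expectation} if, whatever the others report, reporting her true type maximizes her expected utility over the mechanism's coins.

\begin{theorem}\label{thm:truthful}
For every matroid instance and every $\varepsilon\in(0,1)$, Mechanism~2, which may void picks, is truthful in expectation. Payments are non-negative, and a truthful agent never has negative utility. Under truthful reports, the honored picks have expected value at least $(1-\varepsilon)\OPT$. Each agent receives $O(\varepsilon^{-5}\log^3(n/\varepsilon))$ queries in expectation.
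\end{theorem}

No bound on the values is assumed to be known. We first describe the auction on which the mechanism is built.

\paragraph{Deferred acceptance over positions.}
An \emph{offer} of agent $i$ is a pair $(\ell,A)$ with $A\subseteq E_i$, possibly empty. Each agent has a finite list of offers, and her offers at any one level have disjoint sets. She starts at her first offer. In each \emph{round}, we sweep the plan that puts every agent's current offer $(\ell,A)$ at her slot $(\ell,i)$. Each rejected agent moves to her next offer, and leaves if she has none. The process ends after a round without rejections. Lemma~\ref{lem:mono} applies to consecutive rounds.

An offer $(\ell,A)$ of agent $i$ consists of the \emph{contracts} $(e,s)$ with $e\in A$ and $s=(\ell,i)$. We order her listed contracts first by offer and then by her ranking. She \emph{prefers} earlier contracts to later ones, and any listed contract to none.

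An \emph{allocation} $Y$ is a set of listed contracts, at most one per agent, whose actions are independent. Let $F_s(Y)$ be the span of its actions at slots before $s$, and $F_\infty(Y)$ the span of all its actions. We call $Y$ \emph{stable} if $e\in F_s(Y)$ whenever the owner of $(e,s)$ prefers it to what she has in $Y$. The \emph{outcome} of the process is the allocation formed in its last round.

\begin{lemma}\label{lem:stable}
The outcome $X$ is stable. For every stable $Y$, each agent weakly prefers $X$ to $Y$, and $F_\infty(X)\subseteq F_\infty(Y)$.
\end{lemma}

\begin{proof}
The actions of a rejected offer were spanned at its slot, and they remain so by Lemma~\ref{lem:mono}. Within her final offer, an agent picks the first available action. Hence $X$ is stable.

Let $Y$ be stable. Consider a round in which no agent has moved past an offer containing her contract in $Y$. The first round is of this kind. We show by induction over the slots that $F_s\subseteq F_s(Y)$ in this round.

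Suppose $i$ picks $e$ at $s$ and $e\notin F_s(Y)$. By stability, she has a contract in $Y$ that she weakly prefers to $(e,s)$. She has not moved past it, so it lies in her current offer. It is therefore $(e',s)$, with $e'$ ranked at least as high as $e$. The actions of $Y$ are independent, so $e'\notin F_s(Y)\supseteq F_s$. Thus $e'$ is available and $e=e'$, which completes the induction step.

Consequently, an agent whose contract in $Y$ lies in her current offer finds its action available. She is accepted with an action at least as good. So our assumption also holds in the next round, and in the last round we obtain both claims.
\end{proof}

\begin{lemma}\label{lem:menu}
Fix the lists and rankings of all agents other than $i$. There is a set $\mathcal M$ of contracts such that, for every list and ranking of $i$, she receives her most preferred listed contract in $\mathcal M$, or nothing if she lists none of them.
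\end{lemma}

\begin{proof}
Let $\mathcal M$ consist of the contracts $x$ that $i$ receives when she lists only $x$. If she receives $x$ under some list, that outcome is also stable when she lists only $x$. Lemma~\ref{lem:stable} then gives $x\in\mathcal M$.

Now suppose that, under some list, she prefers $x\in\mathcal M$ to what she receives. Delete all her contracts after $x$, and let $Y$ be the new outcome. If she had a contract in $Y$, then $Y$ would be stable for her original list, contradicting Lemma~\ref{lem:stable}. So she has none, and $Y$ is also stable when she lists only $x$.

Let $X$ be the outcome when she lists only $x$. By Lemma~\ref{lem:stable}, every agent with a contract in $Y$ has one in $X$. So does $i$, and hence $|X|>|Y|$. This contradicts $F_\infty(X)\subseteq F_\infty(Y)$.
\end{proof}

Let $L=mJ$ and $M=2L(L+1)$. All random choices below are independent.

\begin{mdframed}
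\textbf{Mechanism 2.}
\begin{enumerate}
\item Query $h_i=v_i(\emptyset)$ for all $i$, and let $H\ge H'$ be the two largest answers. If $H'=0$, let an agent with $h_i=H$ act first, honor only her pick, charge nothing, and stop.
\item Draw $\sigma$ uniformly from $\{0,\dots,L-1\}$. Call the intervals $[\gamma^{\sigma+kL},\gamma^{\sigma+(k+1)L})$, $k\in\mathbb Z$, \emph{bands}. Choose $\lambda_0$ so that $[\lambda_L,\lambda_0)$ is the band containing $H'$.
\item For each $i$ and $0\le\ell\le L$, draw $\theta_{i\ell}$ uniformly from $[0,1)$. Let $G_{i\ell}=\{\gamma^{z+\theta_{i\ell}}:z\in\mathbb Z\}$, and let $\lfloor x\rfloor_{i\ell}$ denote $x$ rounded down to $G_{i\ell}\cup\{0\}$.
\item With probability $1-\delta$, agent $i$ is \emph{regular} and $D_i=\infty$. Otherwise $D_i$ is uniform in $\{1,\dots,M\}$.
\item For every $0\le\ell\le L$ and $t\in G_{i\ell}$ with $\lambda_\ell<t\le h_i$, give $i$ the offer $(\ell,\{e\in E_i:\lfloor w(e)\rfloor_{i\ell}=t\})$. Its \emph{bid} is $t$ and its \emph{score} is $t-\lambda_\ell$. Sort her offers by decreasing score, breaking ties by level, and keep at most the first $D_i$.
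\item Run deferred acceptance. Output the agents accepted in the last round, in order, followed by the rest.
\item Suppose a regular agent is finally accepted at level $\ell$ with bid $t$ and answer $v$. With probability $t/v$, honor her pick and charge her $\lambda_\ell v/t$. All other picks are void and free.
\item If $H\ge\lambda_0$, void the picks and cancel the payments of all agents except the one with $h_i=H$.
\end{enumerate}
\end{mdframed}

A round of Step~6 needs one query per agent. When $i$ bids $t$ at level $\ell$, her actions of larger rounded value have been rejected at the same slot, and they are still spanned there by Lemma~\ref{lem:mono}. So she is accepted exactly when $v_i(S)\ge t$, and she then makes her ordinary pick.

We refer to Steps~3--7 as the \emph{auction on the band} $[\lambda_L,\lambda_0)$. At most one agent has $h_i\ge\lambda_0$, and we call her \emph{exceptional}. No other agent has an offer at level $0$.

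\begin{lemma}\label{lem:ic}
Mechanism~2 is truthful in expectation.
\end{lemma}

\begin{proof}
Fix $i$ and the other reports, and let $h_{-i}=\max_{j\ne i}h_j$. If $h_{-i}=0$, reporting truthfully gives her utility $\max_{e\in E_i}w(e)$, which cannot be improved. Otherwise fix $\sigma$, and let $\mathcal B$ be the band containing $h_{-i}$.

\emph{Her report does not affect which auction she faces.} If her reported $h_i$ lies in or above $\mathcal B$, then $H'\in\mathcal B$ and Step~8 does not touch her. If it lies below $\mathcal B$, she would have no offers in the auction on $\mathcal B$. In the actual mechanism, either that auction is run, or her pick is voided in Step~1 or Step~8. For every report, therefore, she has the same expected utility as in the auction on $\mathcal B$.

\emph{That auction is truthful.} If she is not regular, her utility is $0$. So condition on her being regular, and fix the other agents' coins in Steps~3 and~4. This fixes their lists, and hence the set $\mathcal M$ of Lemma~\ref{lem:menu}. Let $A_\ell=\{e:(e,(\ell,i))\in\mathcal M\}$. Let $g_\ell$ and $g'_\ell$ be her largest true and reported values in $A_\ell$, both $0$ if $A_\ell$ is empty. These numbers do not depend on her shifts $\theta_{i0},\dots,\theta_{iL}$. Define
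\[
\rho_\ell=\lfloor g'_\ell\rfloor_{i\ell}/g'_\ell\quad\text{if }g'_\ell>0,\qquad\qquad \rho_\ell=\gamma^{-\theta_{i\ell}}\quad\text{otherwise}.
\]
In the first case, $-\log_\gamma\rho_\ell$ is the fractional part of $\log_\gamma g'_\ell-\theta_{i\ell}$. So for \emph{every} report, the variables $-\log_\gamma\rho_\ell$ are independent and uniform on $[0,1)$.

By Lemma~\ref{lem:menu}, she is accepted at a level $\ell$ maximizing $\rho_\ell g'_\ell-\lambda_\ell$ if this maximum is positive, and she gets nothing otherwise. Her pick is the top action of $A_\ell$ in her reported ranking, so her final answer is $g'_\ell$. The pick is therefore honored with probability $\rho_\ell$, and her expected payment is $\lambda_\ell$. Its true value is at most $g_\ell$. Given her shifts, her expected utility is thus at most
\[
\max\Big\{0,\ \max_\ell\,(\rho_\ell\,g_\ell-\lambda_\ell)\Big\},
\]
with equality if she is truthful. The expectation of this expression is the same for all reports.
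\end{proof}

\begin{lemma}\label{lem:rounds}
Step~6 takes $O(mM\log n)$ rounds in expectation.
\end{lemma}

\begin{proof}
We first check that no agent is rejected more than $M$ times. If $h_i<3\lambda_0$, she has at most $L+\log_\gamma3+1\le2L$ offers per level. If $h_i\ge3\lambda_0$, she is exceptional, and her offer with bid $\lfloor h_i\rfloor_{i0}$ at level $0$ cannot be rejected. Its score exceeds $h_i/\gamma-h_i/3\ge h_i/3$. So all earlier offers have bids in $(h_i/3,h_i]$, and there are at most $\log_\gamma3+1$ of them per level.

Let $R_k$ be the number of rejections in round $k$, and let $Q_k$ be the number of these agents who then leave. Both are $0$ once the process has ended. The number of accepted agents is $\rank(F_\infty)$, which never decreases by Lemma~\ref{lem:mono}. Hence $R_{k+1}\le R_k-Q_k$.

Fix $\sigma$ and the shifts, and expose the variables $D_i$ only as needed. When $i$ is rejected for the $j$-th time, the history reveals only that $D_i\ge j$. Since $j\le M$, she leaves with conditional probability at least $\Pr[D_i=j]=\delta/M$. Therefore $\Ex[R_{k+1}]\le(1-\delta/M)\Ex[R_k]$. The probability that round $k+1$ takes place is at most $\min\{1,n(1-\delta/M)^{k-1}\}$. Summing over $k$ proves the lemma.
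\end{proof}

\begin{lemma}\label{lem:welfare}
Under truthful reports, the honored picks have expected value at least $(1-7\delta)\OPT$.
\end{lemma}

\begin{proof}
If $H'=0$, the outcome is optimal. Otherwise let $b$ be the lower end of the band containing $H$. The residue of $\lfloor\log_\gamma H\rfloor-\sigma$ modulo $L$ is uniform. With probability $1-\delta$ it is at least $J$, and then $b\le\delta H/n$. Fix such a $\sigma$. Note that $n\lambda_L\le nb\le\delta\OPT$.

Let $t_i$ and $s_i$ be the bid and score with which $i$ is finally accepted, both $0$ if she is not. Take prices in the last sweep. We claim that for every regular $i$ and every $e\in E_i$,
\begin{equation}\label{eq:cover}
w(e)/\gamma\le s_i+\gamma\,p(e)+\lambda_L .
\end{equation}
If $e\in F_{(0,i)}$, then another agent picked at level $0$. So $i$ is not exceptional, and $w(e)<\lambda_0=p(e)$. Otherwise let $\ell\le L$ be the largest level with $e\notin F_{(\ell,i)}$. Either $\ell=L$ or $p(e)\ge\lambda_{\ell+1}$, so $\lambda_\ell\le\gamma p(e)+\lambda_L$. Her list contains all contracts of positive score, so stability gives $\lfloor w(e)\rfloor_{i\ell}-\lambda_\ell\le s_i$. This proves~\eqref{eq:cover}.

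Sum~\eqref{eq:cover} over the actions of regular agents in a fixed optimal set, apply Lemma~\ref{lem:price}, and take expectations. Since $t_i=s_i+\lambda_{\ell(i)}$ for accepted agents,
\[
\frac{1-\delta}{\gamma}\,\OPT\le\gamma\sum_i\Ex[t_i]+\delta\,\OPT .
\]

Next we account for the agents who are not regular. Fix all coins except $D_i$, and let $t_i^\infty$ be the value of $t_i$ when $D_i=\infty$. For finite $D_i$, either $i$ leaves, or the execution is the same as for $D_i=\infty$. Hence $t_i\le t_i^\infty$ always. In Step~7, a regular agent receives expected value exactly $t_i$. So before Step~8, the expected honored value is
\[
(1-\delta)\sum_i\Ex[t_i^\infty]\ \ge\ \Big(\frac{(1-\delta)^2}{\gamma^2}-\delta\Big)\OPT\ \ge\ (1-5\delta)\OPT .
\]
If Step~8 applies, the picks it voids are each worth less than $\lambda_0\le b$, so it loses at most $\delta\OPT$. Averaging over $\sigma$ gives at least $(1-\delta)(1-6\delta)\OPT$.
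\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truthful}]
Truthfulness is Lemma~\ref{lem:ic}, and the welfare bound follows from Lemma~\ref{lem:welfare}. A truthful agent pays only when she receives her value $v$, and then she pays $\lambda_\ell v/t<v$. Each agent receives one initial query and at most one per round. Since $M=O(m^4\log^2(nm))$, Lemma~\ref{lem:rounds} gives the query bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le1/4$. Suppose a randomized algorithm makes at most $Q$ queries and, on every $n$-agent \osm\ instance, obtains $(1-\varepsilon)\OPT$ with probability at least $1/2$. Then $Q\ge c\,n\varepsilon^{-1}\log(1+\varepsilon n)$. This holds even if queries reveal items and all rankings are known.
\end{theorem}

Some sequence attains $\OPT$ in every \osm\ instance~\cite{CR}. Taking $\varepsilon=1/n$ therefore shows that finding a welfare-optimal sequence needs $\Omega(n^2)$ queries.

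\begin{proof}
Let $\beta=1+8\varepsilon$ and $k=\lfloor\log_\beta(1+n(\beta-1)/(4\beta))\rfloor$. All agents share one ranking. It begins with blocks $B_1,\dots,B_k$ of sizes $\lceil\beta^\ell\rceil\le2\beta^\ell$, which hold at most $n/2$ items in total. The other items have value $0$.

For each agent and each item in a block, toss an independent coin with success probability $8/n$. An agent is \emph{keen} on $B_\ell$ if one of her coins for that block succeeds. She values its items at $\beta^{1-\ell}$ if she is keen, and at $\beta^{-\ell}$ otherwise. These values respect the ranking. Every perfect matching has value $V=\sum_\ell|B_\ell|\beta^{-\ell}\ge k$ plus a \emph{bonus} of $8\varepsilon\beta^{-\ell}$ for each agent matched into a block $B_\ell$ on which she is keen. The total bonus is at most $\Delta=8\varepsilon V$.

Go through the items in the blocks and give each, if possible, to an unused agent whose coin for that item succeeded. Each item fails with probability at most $(1-8/n)^{n/2}\le e^{-4}$. By Markov's inequality, $\OPT\ge V+\Delta/2$ with probability at least $1-2e^{-4}$.

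Fix the algorithm's coins, and let it make $n$ further queries to evaluate its output. A query reveals only whether one agent is keen on one block, and these events are independent. The first query about such a pair uncovers an expected bonus of at most
\[
\frac{8|B_\ell|}{n}\cdot8\varepsilon\beta^{-\ell}\le\frac{16\Delta}{nk}.
\]
The output's bonus is at most the total uncovered. If $Q+n\le nk/256$, it is thus below $\Delta/4$ with probability at least $3/4$. Then, with probability more than $1/2$, the welfare is below $\frac{1+2\varepsilon}{1+4\varepsilon}\OPT\le(1-\varepsilon)\OPT$. This is a contradiction, so $Q>nk/256-n$.

Finally, $k+1\ge\ln(1+2\varepsilon n/3)/(8\varepsilon)$. This expression decreases in $\varepsilon$, so it is at least $\frac12\ln(1+n/6)$. For large $n$ it therefore absorbs the additive terms, uniformly in $\varepsilon$.
\end{proof}

We now turn to other constraints. An \emph{item constraint} is a non-empty downward-closed family of subsets of a finite item set. Each agent picks her favorite untaken item that keeps the taken set in the family. A \emph{minor} arises by deleting items and contracting a set of the family, that is, treating it as already taken. If the family is a matroid, Theorems~\ref{thm:main} and~\ref{thm:truthful} apply: give each agent her own parallel copy of every item.

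\begin{theorem}\label{thm:nonmatroid}
Let $\mathcal C$ be a class of item constraints that is closed under minors and disjoint unions and contains a non-matroid. Suppose a randomized algorithm, on every $n$-agent instance over $\mathcal C$ with positive optimum, obtains more than $3/4$ of the welfare of the best sequence with probability at least $1/2$. Then it makes $2^{\Omega(n)}$ value-only queries in the worst case, even if it knows the constraint.
\end{theorem}

\begin{proof}
A non-matroid contains sets $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$ such that no element of $I'\setminus I$ can be added to $I$~\cite[Theorem~39.1]{Schrijver}. Contract $I\cap I'$ and delete everything outside $I\cup I'$. This leaves a gadget whose maximal sets are $\{a\}$ and $\{b,c\}$. Deleting $b$ and $c$ leaves a single unconstrained item.

Let $g=\lfloor n/16\rfloor$, and take $g$ gadgets and $2g$ unconstrained items. All values are $1$. Independently, each agent is \emph{careful} with probability $1/4$. A careful agent ranks the unconstrained items first, then the $b$'s, the $c$'s and the $a$'s. Every other agent ranks the $a$'s first and the unconstrained items next.

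By Hoeffding's inequality, there are at least $3g$ careful agents except with probability $e^{-g/8}$. Putting them first then gives welfare $4g$.

Now fix any complete sequence. Except with probability $e^{-g/4}$, at least $g$ of its first $2g$ agents are not careful. None of the first $2g$ agents picks a $b$ or a $c$, because an unconstrained item remains for each of them. So all the $a$'s are taken, and exactly the first $3g$ agents get value $1$.

Every query $(i,S)$ extends to a complete sequence. Its answer is therefore $1$ if $|S|<3g$ and $0$ otherwise, except with probability $e^{-g/4}$. Fix the algorithm's coins, and consider the at most $Q$ queries and the output that it produces on these default answers. By a union bound, it follows this path and obtains welfare $3g$, except with probability $(Q+1)e^{-g/4}$. Hence $(Q+1)e^{-g/4}+e^{-g/8}\ge1/2$.
\end{proof}

\section{Conclusion and Open Problems}

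For every fixed $\varepsilon\le1/4$, finding a $(1-\varepsilon)$-optimal serial dictatorship under a hidden matroid takes $\Theta(n\log n)$ queries in the worst case. Seeing the chosen items does not lower this bound. When picks may be voided, truthfulness in expectation costs only further logarithmic factors.

We have not determined the query complexity of exact optimization, or of approximation when $\varepsilon$ is much smaller than $1/\log n$. Two questions about incentives also remain. Is there a truthful near-linear mechanism that honors every pick? Can truthfulness be extended to agents who adapt their answers to the queries they receive?

\begin{thebibliography}{99}\small
\bibitem{AFV} G.~Amanatidis, A.~Filos-Ratsikas and A.~A.~Voudouris. Optimal query-distortion tradeoffs for matching and voting. arXiv:2612.16854, 2026.
\bibitem{ALT} S.~Assadi, S.~C.~Liu and R.~E.~Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. \emph{SOSA}, 2021.
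\bibitem{BT} J.~Blikstad and T.-W.~Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.
\bibitem{CMR} I.~Caragiannis, K.~Mehlhorn and N.~Rathi. Welfare-optimal serial dictatorships have polynomial query complexity. arXiv:2407.04474, 2024.
\bibitem{CR} I.~Caragiannis and N.~Rathi. Optimizing over serial dictatorships. arXiv:2202.08097, 2022.
\bibitem{CK} V.~P.~Crawford and E.~M.~Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica} 49, 1981.
\bibitem{DGS} G.~Demange, D.~Gale and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy} 94, 1986.
\bibitem{DD} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. \emph{FOCS}, 2009.
\bibitem{DF} L.~E.~Dubins and D.~A.~Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly} 88, 1981.
\bibitem{Fleiner} T.~Fleiner. A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 2003.
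\bibitem{FKPS} P.~Flor\'een, P.~Kaski, V.~Polishchuk and J.~Suomela. Almost stable matchings by truncating the Gale--Shapley algorithm. \emph{Algorithmica} 58, 2010.
\bibitem{GH} A.~V.~Goldberg and J.~D.~Hartline. Competitiveness via consensus. \emph{SODA}, 2003.
\bibitem{HM} J.~W.~Hatfield and P.~R.~Milgrom. Matching with contracts. \emph{American Economic Review} 95, 2005.
\bibitem{HK} C.-C.~Huang and Y.~Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.
\bibitem{Kavitha} T.~Kavitha. A size-popularity tradeoff in the stable marriage problem. \emph{SIAM Journal on Computing} 43, 2014.
\bibitem{Kiraly} Z.~Kir\'aly. Better and simpler approximation algorithms for the stable marriage problem. \emph{Algorithmica} 60, 2011.
\bibitem{NI} H.~Nagamochi and T.~Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. \emph{Algorithmica} 7, 1992.
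\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Terao} T.~Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920, 2026.
\bibitem{ZH} D.~W.~Zheng and M.~Henzinger. Multiplicative auction algorithm for approximate maximum weight bipartite matching. \emph{IPCO}, 2023.
\end{thebibliography}

\end{document}
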